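# On the Generic Aubin Continuity of Multifunctions Defined by Set-Valued Inclusions: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust constraint $f(p,x,\Omega)\subseteq C$, with $x\in\mathbb R^n$, an uncertainty set $\Omega\subset\mathbb R^k$ and a solid convex cone $C\subset\mathbb R^m$, defines a multifunction of the parameter $p$. This paper determines the dimensions in which this multifunction is Aubin continuous for almost every $p$, when the parameterization is qualified and nothing is known about $\Omega$ beyond compactness. For a semialgebraic cone, the exact condition is $(n-2)(k-1)\le 1$ if $f$ is of class $C^\infty$, and $(n-2)(k-1)\le 2$ if $f$ is real-analytic. Beyond the latter threshold, Aubin continuity and even calmness can fail on a whole interval of parameters, with $f$ a polynomial. For arbitrary cones the same statements hold with $k+m-3$ in place of $k-1$.

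## 1. Introduction and problem statement

In robust optimization [5], a constraint has to hold for every value of an uncertain datum, about which one knows only that it lies in a given set. Uderzo [17] studies such constraints as set-valued inclusions. His motivating model, in parameterized form, is

$$F(p,x):=f(p,x,\Omega)\subseteq C, \tag{SVI$_p$}$$

with solution mapping $\mathcal S(p)=\{x\in\mathbb R^n \mid F(p,x)\subseteq C\}$. He proves that $\mathcal S$ is Aubin continuous wherever the slope of a merit function is nondegenerate. This hypothesis has to be checked near solutions, which are usually unknown. For the classical implicit function theorem, Sard's theorem ensures that the corresponding hypothesis holds at all solutions for almost every right-hand side. The question considered here is whether this survives when $\Omega$ has no structure at all.

Throughout the paper:

- $f:\mathbb R^s\times\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ is of class $C^\infty$, with $s,n,k,m\ge1$;
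- $\Omega\subset\mathbb R^k$ is nonempty and compact;
- $C\ne\mathbb R^m$ is a closed convex cone, and $e\in\operatorname{int}C$.

The parameterization is called *qualified* if for every $(p,x)\in\operatorname{graph}\mathcal S$ there is $(q,u)\in\mathbb R^s\times\mathbb R^n$ such that

$$f(p,x,\omega)+D_pf(p,x,\omega)q+D_xf(p,x,\omega)u\in\operatorname{int}C,\quad\forall\omega\in\Omega. \tag{Q}$$

This is Robinson's condition jointly in $(p,x)$. It holds automatically for $f=f_0(x,\omega)+pe$ with $p\in\mathbb R$, and for $f=f_0(x,\omega)+p$ with $p\in\mathbb R^m$. The object of study is

$$\Sigma=\{p \mid \mathcal S\text{ is not Aubin continuous at }(p,x)\text{ for some }x\in\mathcal S(p)\}.$$

**Problem.** For which $n,k,m$ does (Q) force $\Sigma$ to be Lebesgue null?

Two settings are distinguished:

$$r=\begin{cases}k-1&\text{when $C$ is semialgebraic,}\\ k+m-3&\text{when $C$ is arbitrary and }m\ge2.\end{cases} \tag{1.1}$$

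The first covers polyhedral, second-order and semidefinite cones, and every cone with $m\le2$. In both settings, Theorems 3.5 and 4.1 give a complete answer.

| $(n-2)r$ | $f$ of class $C^\infty$ | $f$ real-analytic |
|---|---|---|
| $\le1$ | $\Sigma$ is null | $\Sigma$ is null |
| $=2$ | $\Sigma$ may have interior points | $\Sigma$ is null |
| $\ge3$ | $\Sigma$ may have interior points | $\Sigma$ may have interior points, even for polynomial $f$ |

The closest earlier results are of two kinds. Those of the first kind hold in all dimensions but require a structured index set. It is finite in [16], countable and compact in [1], and a compact manifold in [15]. The last two results are extended, and applied to semi-infinite programming, by Barbet, Dambrine, Daniilidis and Rifford [2]. In [7, 12] all the data are tame. These results do not cover, for example, a Cantor set $\Omega\subset\mathbb R$.

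Results of the second kind allow arbitrary compact sets. The Morse–Sard theorem for d.c. functions on the plane [14] settles inequalities $\max_{\omega\in\Omega}G(x,\omega)\le p$ with $n\le2$. Ferry [8] and Fu [9] treat the particular function $G=-\|x-\omega\|^2$. Here the critical values form a null set for $n=k\le3$, but need not do so for $n=k=4$. Examples of Whitney's type [20] give failure for $n\ge3$ when $k$ is large. To the best of my knowledge, the product threshold, the contribution of the cone, and the separation between $C^\infty$ and analytic data are new.

Section 2 collects the tools, chiefly a Sard-type lemma for functions that are stationary along a nonsmooth set. Section 3 characterizes Aubin continuity and proves the positive results. Section 4 constructs the counterexamples, and Section 5 lists some remaining questions.

## 2. Preliminaries

### 2.1. Variational analysis tools

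All norms are Euclidean, and "null" means of Lebesgue measure zero. The mapping $\mathcal S$ is *Aubin continuous* at $(\bar p,\bar x)\in\operatorname{graph}\mathcal S$ if, for some $\kappa$,

$$\operatorname{dist}(x,\mathcal S(p_1))\le\kappa\|p_1-p_2\|$$

for all $p_1,p_2$ near $\bar p$ and all $x\in\mathcal S(p_2)$ near $\bar x$. Requiring this only for $p_1=\bar p$ defines *calmness*. Requiring it only for $(p_2,x)=(\bar p,\bar x)$ defines *Lipschitz lower semicontinuity*. These two weaker properties are studied for set-valued inclusions in [18].

The merit function of [17] and its partial strong slope are

$$\nu(p,x)=\max_{z\in F(p,x)}\operatorname{dist}(z,C),\qquad |\nabla_x\nu|(p,x)=\limsup_{x'\to x}\frac{[\nu(p,x)-\nu(p,x')]_+}{\|x-x'\|}.$$

The *slope condition* holds at $(\bar p,\bar x)\in\operatorname{graph}\mathcal S$ if there is $\sigma>0$ such that $|\nabla_x\nu|(p,x)\ge\sigma$ for all $(p,x)\notin\operatorname{graph}\mathcal S$ near $(\bar p,\bar x)$. For a locally Lipschitz $F$ with nonempty compact values, as here, [17, Theorem 3.2] states that the slope condition implies Aubin continuity.

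Define the nonempty compact convex set

$$B=\{y\in\mathbb R^m \mid \langle y,e\rangle=1,\ \langle y,z\rangle\ge0\ \ \forall z\in C\}.$$

Put $W=\Omega\times B$, and $g(p,x,w)=-\langle y,f(p,x,\omega)\rangle$ for $w=(\omega,y)$. By duality,

$$\mathcal S(p)=\{x \mid g(p,x,w)\le0\ \ \forall w\in W\},\qquad \nu(p,x)=\max_{w\in W}\frac{[g(p,x,w)]_+}{\|y\|}. \tag{2.1}$$

An element $w\in W$ is *active* at $(p,x)\in\operatorname{graph}\mathcal S$ if $g(p,x,w)=0$. Let $\Delta_j=\{\lambda\in(0,\infty)^j \mid \sum_i\lambda_i=1\}$.

**Definition 2.1 (Critical tuple).** A tuple $z=(p,x,\lambda,w_1,\dots,w_j)$ with $(p,x)\in\operatorname{graph}\mathcal S$ and $\lambda\in\Delta_j$ is *critical of order $j$* if the $w_i$ are active, the vectors $\xi_i=\nabla_xg(p,x,w_i)$ are affinely independent, and $\sum_i\lambda_i\xi_i=0$. The pair $(p,x)$ is then called a *critical point*.

Necessarily $j\le n+1$. By Carathéodory's theorem, a point of the graph is critical exactly when $0$ lies in the convex hull of the active gradients $\nabla_xg(p,x,w)$.

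Set $\Lambda(z)=\sum_i\lambda_ig(p,x,w_i)$. At a critical tuple, $\Lambda$ and its derivatives in $x$ and $\lambda$ vanish. For $(p',x')\in\operatorname{graph}\mathcal S$ one has $\sum_i\lambda_ig(p',x',w_i)\le0$, so Taylor's formula gives

$$\langle\nabla_p\Lambda(z),p'-p\rangle\le K\big(\|p'-p\|^2+\|x'-x\|^2\big). \tag{2.2}$$

The constant $K$ is uniform when the critical tuple $z$ and the pair $(p',x')$ range over bounded sets.

Under (Q), one has $\langle\nabla_pg,q\rangle+\langle\nabla_xg,u\rangle<0$ for every active $w$. Averaging with the weights $\lambda_i$ shows that

$$\nabla_p\Lambda(z)\ne0\quad\text{at every critical tuple.} \tag{2.3}$$

### 2.2. Measure-theoretic tools

A set is called *$d$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^d$, with no exceptional set allowed. Thus $0$-rectifiable means countable. Such a set is also $d'$-rectifiable for $d'\ge d$, and the dimensions add under products.

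The first two lemmas are classical in substance (compare [3, 8] for the first and [21] for the second). Proofs are included for completeness.

**Lemma 2.2.** *If $A$ is $2$-rectifiable and $h:A\to\mathbb R$ satisfies $|h(a)-h(a')|\le K\|a-a'\|^2$ on $A$, then $h(A)$ is null.*

*Proof.* By composing with Lipschitz maps and extending by continuity, one may assume that $A\subset\mathbb R^2$ is compact. Every square $Q$ satisfies $\operatorname{diam}h(A\cap Q)\le2K\operatorname{area}Q$. Hence $h$ maps null sets to null sets, and it suffices to consider the density points of $A$.

Fix $N\in\mathbb N$. Call a half-open dyadic square $Q$ of side $\ell\le1$ good if each of its $N^2$ equal subsquares meets $A$. Any two points of $A\cap Q$ are then joined by a chain in $A$ with at most $2N$ steps, each of length at most $\sqrt5\,\ell/N$. Thus $\operatorname{diam}h(A\cap Q)\le10K\ell^2/N$.

The maximal good squares are disjoint and cover the density points. Their total area is bounded independently of $N$. Letting $N\to\infty$ completes the proof. ∎

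For $A\subset\mathbb R^N$ with $N\ge1$, let $A^\sharp$ be the set of those $a\in A$ for which there are $\zeta\ne0$ and $K>0$ such that $\langle\zeta,a'-a\rangle\le K\|a'-a\|^2$ for all $a'\in A$.

**Lemma 2.3.** *The set $A^\sharp$ is $(N-1)$-rectifiable.*

*Proof.* Normalize $\|\zeta\|=1$. Split $A^\sharp$ into countably many pieces such that, on each piece, one constant $K$ works, the vectors $\zeta$ lie within $1/4$ of one unit vector $\zeta_0$, and the diameter is at most $1/(4K)$. Any two points of a piece satisfy $|\langle\zeta_0,a'-a\rangle|\le\|a'-a\|/2$. So the orthogonal projection of the piece to $\zeta_0^\perp$ has a Lipschitz inverse. ∎

The next lemma is the source of the difference between smooth and analytic data. The first step of its proof is a variant of Morse's decomposition [13].

**Lemma 2.4 (Basic lemma).** *Let $\mathcal C$ denote either the $C^\infty$ or the real-analytic class. Let $M$ be a second countable manifold and let $L:M\to\mathbb R$ and $\pi:M\to\mathbb R^{N'}$, all three of class $\mathcal C$. Let $Z\subseteq M$ and $K>0$. Suppose that:*

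*(i) for each $z\in Z$ there is $\zeta_z$ with $\|\zeta_z\|\le K$ and $DL(z)=\langle\zeta_z,D\pi(z)\,\cdot\,\rangle$;*

*(ii) $\langle\zeta_z,\pi(z')-\pi(z)\rangle\le K\|\pi(z')-\pi(z)\|^2$ for all $z,z'\in Z$;*

*(iii) $\pi(Z)$ is $1$-rectifiable in the $C^\infty$ case, and $2$-rectifiable in the analytic case.*

*Then $L(Z)$ is null.*

*Proof.* Use induction on $N=\dim M$, the case $N=0$ being trivial. The hypotheses pass to subsets of $Z$ and to submanifolds of class $\mathcal C$. One may therefore assume that $D\pi$ has the same rank $\rho$ at all points of $Z$.

Call a set *thin* if it is covered by countably many embedded hypersurfaces of class $\mathcal C$. By the induction hypothesis, thin subsets of $Z$ have null image. Let $Z^*$ consist of the points of $Z$ having no neighbourhood $U$ with $Z\cap U$ thin. By the Lindelöf property, $Z\setminus Z^*$ is thin. Consequently, $Z^*\cap U$ is not thin for any open $U$ meeting $Z^*$.

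Suppose that a function of class $\mathcal C$ on an open set $U$ vanishes on $Z^*\cap U$. Its differential must vanish there too, since otherwise $Z^*$ would lie in a hypersurface near one of its points. By iteration, *all its derivatives vanish on $Z^*\cap U$*.

Fix $\bar z\in Z^*$. Near $\bar z$, choose coordinates $(a,b)\in\mathbb R^\rho\times\mathbb R^{N-\rho}$ of class $\mathcal C$ in which $a$ consists of $\rho$ components of $\pi$. Let $Q$ be a compact coordinate box centred at $\bar z$. It suffices to show that $L(Z^*\cap Q)$ is null.

At points of $Z$ in this chart, the rank assumption gives $\partial_b\pi=0$, and then (i) gives $\partial_bL=0$. Hence all derivatives of $\partial_b\pi$ and $\partial_bL$ vanish on $Z^*\cap Q$. For $z=(a,b)$ and $z'=(a',b')$ in $Z^*\cap Q$, put

$$z''=(a',b),\qquad R=|L(z'')-L(z')|+\|\pi(z'')-\pi(z')\|.$$

Taylor's formula at $z'$ gives $R\le K_\ell\|b-b'\|^\ell$ for every $\ell\in\mathbb N$. In the analytic case, $R=0$.

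The function $L-\langle\zeta_z,\pi\rangle$ is stationary at $z$, and its second derivatives on $Q$ are bounded uniformly in $z$. Therefore

$$L(z'')-L(z)\le\langle\zeta_z,\pi(z'')-\pi(z)\rangle+K'\|a'-a\|^2.$$

By (ii) and the inequality $\|a'-a\|\le\|\pi(z')-\pi(z)\|$, it follows that

$$L(z')-L(z)\le(K+K')\|\pi(z')-\pi(z)\|^2+(1+K)R.$$

Exchanging $z$ and $z'$, one obtains

$$|L(z')-L(z)|\le K''\|\pi(z')-\pi(z)\|^2+K'_\ell\|z'-z\|^\ell, \tag{2.4}$$

where the last term is absent in the analytic case. In that case $L$ factors through $\pi$ on $Z^*\cap Q$, and Lemma 2.2 applies.

In the $C^\infty$ case, split $Z^*\cap Q$ into countably many sets $Z'$ such that $\pi(Z')$ lies in a Lipschitz image of a bounded subset of $\mathbb R$. Cover $\pi(Z')$ by $O(\varepsilon^{-1})$ sets of diameter at most $\varepsilon$. Cover $Q$ by $O(\varepsilon^{-1/2})$ cubes of side $\varepsilon^{1/(2N)}$. By (2.4) with $\ell=4N$, the set $L(Z')$ is covered by $O(\varepsilon^{-3/2})$ intervals of length $O(\varepsilon^2)$. Hence it is null. ∎

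The counterexamples rest on the familiar device of adding Cantor sets of critical values (see [10]), in the following form. Let $\Gamma=\{0,1\}^{\mathbb N}$ carry the product topology, with $\mathbb N=\{1,2,\dots\}$. Two cases are considered, leading to polynomial and to smooth data respectively:

$$\text{(P)}\quad d=3,\ \ \theta=3/5;\qquad\qquad\text{(S)}\quad d=2,\ \ \theta=1/2.$$

**Lemma 2.5 (Coding of digits).** *In either case there are a partition $\mathbb N=I_1\cup I_2\cup I_3$ and continuous functions $\alpha_1,\alpha_2,\alpha_3:\Gamma\to\mathbb R$ with disjoint ranges, each $\alpha_c$ depending only on the digits indexed by $I_c$, such that the functions $h_c(\epsilon)=\sum_{l\in I_c}\epsilon_l\theta^l$ satisfy:*

*(t) $|h_c(\epsilon)-h_c(\epsilon')|\le(1-\theta)^{-1}|\alpha_c(\epsilon)-\alpha_c(\epsilon')|^2$ for $c\le d$;*

*(tt) in case (S), there is $\psi\in C^\infty(\mathbb R)$ with $\psi\circ\alpha_3=h_3$ and $\psi'\circ\alpha_3=0$.*

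*Proof.* Write $I_c=\{l_1<l_2<\dots\}$. Given $\gamma_q>0$ with $\sum_q2^q\gamma_q<\infty$, set

$$R_q=\sum_{i\ge q}2^i\gamma_i,\qquad \alpha_c(\epsilon)=\text{const}+\sum_q\epsilon_{l_q}2^{-q}R_q.$$

The constants are chosen to make the ranges disjoint. If $l_q$ is the first index in $I_c$ at which $\epsilon$ and $\epsilon'$ differ, then

$$|\alpha_c(\epsilon)-\alpha_c(\epsilon')|\ge2^{-q}(R_q-R_{q+1})=\gamma_q,\qquad |h_c(\epsilon)-h_c(\epsilon')|\le\frac{\theta^{l_q}}{1-\theta}.$$

So (t) holds with $\gamma_q=\theta^{l_q/2}$, provided that $\sum_q2^q\theta^{l_q/2}<\infty$.

In case (P), take the residue classes modulo $3$. Then $l_q\ge3q-2$, and the series converges because $4\theta^3<1$.

In case (S), let $I_3$ be the set of squares, and assign the other integers alternately to $I_1$ and $I_2$. For $c\le2$ one has $l_q\ge2q-1+\lfloor\sqrt{l_q}\rfloor\ge2q-2+\sqrt q$, so the series converges again.

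For $c=3$ in case (S), take $\gamma_q=3^{-q}$. Since $l_q=q^2$, one has $|h_3(\epsilon)-h_3(\epsilon')|\le K_\ell|\alpha_3(\epsilon)-\alpha_3(\epsilon')|^\ell$ for every $\ell$. Thus the function $\alpha_3(\epsilon)\mapsto h_3(\epsilon)$, with all derivatives prescribed to be zero, is a $C^\infty$ Whitney jet on the compact set $\alpha_3(\Gamma)$. Whitney's extension theorem [19] provides $\psi$. ∎

## 3. Lipschitzian behaviour for almost every parameter

The first step is to identify $\Sigma$ with a set of critical values. The link between stability and a condition on the active gradients is standard in semi-infinite programming (see [6, 11]). The version below also shows that Uderzo's slope condition is necessary in the present setting.

**Proposition 3.1 (Characterization of Aubin continuity).** *Suppose that (Q) holds and let $(\bar p,\bar x)\in\operatorname{graph}\mathcal S$. The following are equivalent:*

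*(a) $(\bar p,\bar x)$ is not critical;*

*(b) the slope condition holds at $(\bar p,\bar x)$;*

*(c) $\mathcal S$ is Aubin continuous at $(\bar p,\bar x)$;*

*(d) $\mathcal S$ is Lipschitz lower semicontinuous at $(\bar p,\bar x)$.*

*Proof.* If no $w$ is active, the point is interior to the graph and all four statements hold. Assume that this is not the case.

(a)⇒(b). By separation, there are a unit vector $u$ and $\sigma>0$ with $\langle\nabla_xg(\bar p,\bar x,w),u\rangle<-\sigma$ for all active $w$. By compactness, there are open neighbourhoods $U$ of $(\bar p,\bar x)$ and $V$ of the active set in $W$ such that this inequality persists on $U\times V$, while $g<0$ on $U\times(W\setminus V)$.

Let $(p,x)\in U$ with $\nu(p,x)>0$. For small $t>0$, the positive value $\nu(p,x+tu)$ is attained in (2.1) at some $w=(\omega,y)\in V$. Hence

$$\nu(p,x+tu)\le\frac{g(p,x,w)-\sigma t}{\|y\|}\le\nu(p,x)-\frac{\sigma t}{\max_{y'\in B}\|y'\|},$$

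which gives (b).

(b)⇒(c) is [17, Theorem 3.2], and (c)⇒(d) is immediate.

(d)⇒(a). Suppose that $z$ is a critical tuple over $(\bar p,\bar x)$. By (2.3), $\mu=\nabla_p\Lambda(z)\ne0$. Property (d) provides $x_t\in\mathcal S(\bar p+t\mu)$ with $\|x_t-\bar x\|=O(t)$ as $t\downarrow0$. Then (2.2) gives $t\|\mu\|^2=O(t^2)$, a contradiction. ∎

**Remark 3.2.** The prederivative condition of [17, Proposition 4.1] cannot be added to this list. Take $F(p,x)=\{(p+x,\,p+1-x)\}$ and $C=\mathbb R^2_+$, so that $\Sigma=\{-1/2\}$. Every outer prederivative $H$ with respect to $x$ satisfies $(u,-u)\in\operatorname{cl}H(u)$. That condition therefore fails at every boundary point of the graph.

In the next two propositions $s=1$, and (Q) is not assumed. Let $Z_j$ denote the set of critical tuples of order $j$ with $\partial_p\Lambda<0$, and let $p(Z_j)$ be its projection on the parameter axis. A large order confines $x$ to a set of low dimension. A small order limits the number of nonsmooth variables involved.

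**Proposition 3.3 (Tuples of large order).** *If $j\ge n-1$, then $p(Z_j)$ is null.*

*Proof.* By the Lindelöf property, it suffices to work near a fixed $\bar z\in Z_j$, with gradients $\bar\xi_1,\dots,\bar\xi_j$. Take $z,z'\in Z_j$ close to $\bar z$, and apply (2.2) at both. Since $\partial_p\Lambda$ is negative and bounded away from zero near $\bar z$, one obtains, after absorbing the term $|p'-p|^2$,

$$|p'-p|\le K_1\|x'-x\|^2. \tag{3.1}$$

Each component $w_i$ of $z$ satisfies $g(p,x,w_i)=0\ge g(p',x',w_i)$. By (3.1) and Taylor's formula,

$$\langle\nabla_xg(p,x,w_i),x'-x\rangle\le K_2\|x'-x\|^2.$$

The same holds with $z$ and $z'$ exchanged. Given $\varepsilon>0$, it follows that $|\langle\bar\xi_i,x'-x\rangle|\le\varepsilon\|x'-x\|$ for all $i$, once the neighbourhood is small enough.

The space $V=\operatorname{span}\{\bar\xi_1,\dots,\bar\xi_j\}$ has dimension $j-1$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. For small $\varepsilon$, the last estimate gives $\|x'-x\|\le2\|\Pi x'-\Pi x\|$. By (3.1), near $\bar z$ the value $p$ is a function of $\Pi x$ satisfying the inequality in Lemma 2.2. Since $\dim V^\perp=n-j+1\le2$, that lemma applies. ∎

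**Proposition 3.4 (Tuples of small order).** *Let $r$ be as in (1.1). If $jr\le1$, or if $jr\le2$ and $f$ is real-analytic, then $p(Z_j)$ is null.*

*Proof.* As in [2, 15], the weights and the active indices are treated as additional variables.

Consider first an arbitrary cone. Regard $B$ as a subset of the hyperplane $Y=\{y \mid \langle y,e\rangle=1\}\cong\mathbb R^{m-1}$. Then $Z_j$ lies in the manifold

$$M_0=\mathbb R\times\mathbb R^n\times\Delta_j\times(\mathbb R^k\times Y)^j,$$

and indeed in its hypersurface $M=\{z\in M_0 \mid \Lambda(z)=0,\ \partial_p\Lambda(z)<0\}$. This hypersurface is analytic if $f$ is.

Call the $2j$ variables $\omega_i$ and $y_i$ *blocks*. At $z\in Z_j$, each block $a$ maximizes $\Lambda$ over the corresponding set $A\in\{\Omega,B\}$, the other variables being fixed. Hence

$$\langle\nabla_a\Lambda(z),a'-a\rangle\le K\|a'-a\|^2,\quad\forall a'\in A, \tag{3.2}$$

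with $K$ uniform for bounded $z$. In particular, $a\in A^\sharp$ whenever $\nabla_a\Lambda(z)\ne0$.

Split $Z_j$ into countably many sets $Z$ on which $z$ and $1/\partial_p\Lambda(z)$ are bounded and the collection of blocks with nonzero gradient is fixed. Let $\pi$ be the projection onto these blocks; it is constant if there are none. By Lemma 2.3, $\pi(Z)$ is rectifiable of dimension

$$j(k-1)+j(m-2)=jr.$$

At $z\in Z$, the derivatives of $\Lambda$ in $x$, in $\lambda$ and in the remaining blocks vanish. Since $\Lambda=0$ on $M$, the function $L(z)=p$ satisfies, on the tangent space to $M$,

$$DL(z)=\langle\zeta_z,D\pi(z)\,\cdot\,\rangle,\qquad \zeta_z=\frac{\nabla_\pi\Lambda(z)}{|\partial_p\Lambda(z)|},$$

where $\nabla_\pi$ is the gradient in the selected blocks. This is hypothesis (i) of Lemma 2.4. Summing (3.2) over those blocks gives hypothesis (ii). So $p(Z)$ is null.

Now let $C$ be semialgebraic. Then $B$ is semialgebraic, and hence a finite union of analytic submanifolds [4, Proposition 2.9.10]. Split $Z_j$ according to the submanifolds $Y_i\subseteq B$ containing the $y_i$, and replace the $i$-th factor $Y$ of $M_0$ by $Y_i$. Since $y_i$ maximizes $\Lambda$ over $Y_i$, the derivative of $\Lambda$ along $Y_i$ vanishes. The argument above therefore applies with only the $\omega_i$ as blocks, and $\pi(Z)$ is $j(k-1)$-rectifiable. ∎

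**Theorem 3.5 (Generic Aubin continuity of $\mathcal S$).** *Given a problem $(\mathrm{SVI}_p)$, let $r$ be as in (1.1). Suppose that:*

*(i) the parameterization is qualified;*

*(ii) either $(n-2)r\le1$, or $(n-2)r\le2$ and $f$ is real-analytic.*

*Then $\Sigma$ is null and meagre. For every $p\notin\Sigma$, the slope condition holds at $(p,x)$ for all $x\in\mathcal S(p)$.*

*Proof.* By Proposition 3.1 and (2.3), $\Sigma$ is the union of finitely many sets $\Sigma_{j,l,\pm}$. Each consists of the parameters of the critical tuples of order $j$ with $\pm\partial_{p_l}\Lambda<0$. These tuples form a locally closed subset of a Euclidean space, so $\Sigma_{j,l,\pm}$ is $\sigma$-compact.

By Fubini's theorem, it suffices to show that this set meets every line parallel to the $p_l$-axis in a null set. Freeze the other coordinates of $p$, and reverse $p_l$ if necessary. The intersection then becomes a set $p(Z_j)$. If $j\ge n-1$, Proposition 3.3 applies. Otherwise $jr\le(n-2)r$, and Proposition 3.4 applies.

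A $\sigma$-compact null set is meagre. The last assertion follows from Proposition 3.1. ∎

In particular, a single uncertain scalar is harmless in every dimension when $C$ is semialgebraic. For $n\le2$, there is no restriction on $k$ or $m$.

Taking $C=\mathbb R_+$ and $f=p-G$ gives the following consequence.

**Corollary 3.6 (Sard's theorem for marginal functions).** *Let $\varphi(x)=\max_{\omega\in\Omega}G(x,\omega)$, where $G:\mathbb R^n\times\mathbb R^k\to\mathbb R$ and $\Omega$ is any nonempty compact set. The Clarke critical values of $\varphi$ form a null set if $G$ is $C^\infty$ and $(n-2)(k-1)\le1$, or if $G$ is real-analytic and $(n-2)(k-1)\le2$.*

*Proof.* The Clarke subdifferential of $\varphi$ at $x$ is the convex hull of the gradients $\nabla_xG(x,\omega)$ over the maximizers $\omega$. By Proposition 3.1, the set of critical values is therefore $\Sigma$. ∎

For $n=k=3$, this extends Ferry's theorem from the Euclidean distance to every analytic cost. The next section shows that it does not extend to every $C^\infty$ cost.

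## 4. Failure beyond the threshold

**Theorem 4.1 (Sharpness).** *Suppose that one of the following holds:*

*(i) $r=k-1$, and $C$ and $e$ are prescribed arbitrarily;*

*(ii) $m\ge2$ and $r=k+m-3$, and $C\subset\mathbb R^m$ and $e$ may be chosen.*

*If $(n-2)r\ge2$, then there are a compact set $\Omega\subset\mathbb R^k$, a $C^\infty$ map $f(p,x,\omega)=f_0(x,\omega)+pe$ and a nonempty open interval $J$ with the following property. For every $\bar p\in J$ there is $\bar x\in\mathcal S(\bar p)$ such that $\mathcal S$ is neither Lipschitz lower semicontinuous nor calm at $(\bar p,\bar x)$.*

*If $(n-2)r\ge3$, then $f_0$ can be taken to be a polynomial of degree at most two in $x$.*

*Proof.* Use case (S) of Lemma 2.5 for the first assertion. Use case (P), with $\psi=0$, for the second. In both cases $(n-2)r\ge d$.

*Step 1: reduction.* Write $r=r_1+r_2$, where $r_1=k-1$. Thus $r_2=0$ under (i), and $r_2=m-2$ under (ii).

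An example persists when the dimensions increase. One can add idle decision variables, replace $\Omega$ by $\Omega\times\{0\}$, or replace $C,f,e$ by $C\times\mathbb R,(f,0),(e,0)$. The minimal pairs $(n,r)$ are $(3,2),(4,1)$ for $d=2$, and $(3,3),(4,2),(5,1)$ for $d=3$. It therefore suffices to treat

$$n=j+2,\qquad r=d+1-j,\qquad 1\le j\le d.$$

*Step 2: the data.* Let $A=\bigcup_{c\le d}\alpha_c(\Gamma)$, and define $h:A\to\mathbb R$ by

$$h\circ\alpha_c=jh_c\quad(c\le j),\qquad h\circ\alpha_c=h_c\quad(j<c\le d).$$

The ranges of the $\alpha_c$ are compact and disjoint. By Lemma 2.5(t), $h$ is thus well defined and satisfies $|h(a)-h(a')|\le K|a-a'|^2$ on $A$.

Let $\delta>0$ be small. For a vector $a$ with entries in $A$, let $H(a)$ be $\delta$ times the sum of the values of $h$ at its entries. For the empty vector, put $H=0$. Then

$$|H(a)-H(a')|\le\delta K\|a-a'\|^2. \tag{4.1}$$

Define the compact set

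$$\Omega=\{(a,\,i+H(a)) \mid a\in A^{r_1},\ i=1,\dots,j\}\subset\mathbb R^{r_1}\times\mathbb R.$$

Choose $E:\mathbb R\to\mathbb R^{j-1}$ such that $E(1),\dots,E(j)$ are affinely independent and have sum zero. In case (P), take $E$ polynomial with $E'(i)=0$ for $i=1,\dots,j$, by Hermite interpolation. In case (S), take $E$ smooth and constant near each of these points.

Write $x=(t,v)\in\mathbb R^3\times\mathbb R^{j-1}$, and put

$$T(t,\eta)=\Big(\sum_{c=1}^jt_c\eta^{c-1},\ t_{j+1},\dots,t_d\Big)\in\mathbb R^r.$$

For $\omega=(a,\eta)$ and $b\in A^{r_2}$, define

$$G(x,\omega,b)=\eta+H(b)+\langle v,E(\eta)\rangle+\delta\psi(t_3)-\|T(t,\eta)-(a,b)\|^2.$$

The remaining data are chosen so that

$$\mathcal S(p)=\{x \mid G(x,\omega,b)\le p\ \ \forall\omega\in\Omega,\ \forall b\in A^{r_2}\}. \tag{4.2}$$

Under (i) there is no variable $b$, and one takes $f_0=-Ge$. Then $g=G-p$ for every $y\in B$. In this case $y_b$ will denote a fixed element of $B$.

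Under (ii), split $T=(T',T'')\in\mathbb R^{r_1}\times\mathbb R^{r_2}$. In $\mathbb R^m=\mathbb R\times\mathbb R^{r_2}\times\mathbb R$, set

$$y_b=(1,\,b,\,H(b)-\|b\|^2),\qquad C=\{z \mid \langle y_b,z\rangle\ge0\ \ \forall b\in A^{r_2}\},\qquad e=(1,0,0),$$

$$f_0=-\Big(\eta+\langle v,E(\eta)\rangle+\delta\psi(t_3)-\|T'-a\|^2-\|T''\|^2,\ \ 2T'',\ \ 1\Big).$$

The vectors $y_b$ are bounded and $\langle y_b,e\rangle=1$. Hence $e\in\operatorname{int}C$, $-e\notin C$ and $y_b\in B$. Expanding the square shows that $-\langle y_b,f_0\rangle=G$.

In both settings, (4.2) holds and $g(p,x,(\omega,y_b))=G(x,\omega,b)-p$. In case (P), $f_0$ is a polynomial of degree at most two in $x$.

*Step 3: a Cantor family of critical points.* For $\epsilon\in\Gamma$ and $i=1,\dots,j$, put

$$\beta_i=(a_i,b_i)=(\alpha_i(\epsilon),\alpha_{j+1}(\epsilon),\dots,\alpha_d(\epsilon))\in A^{r_1}\times A^{r_2},$$

$$\eta_i=i+H(a_i),\qquad\chi_i=H(b_i).$$

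For small $\delta$, the vector $\boldsymbol\eta=(\eta_1,\dots,\eta_j)$ is uniformly close to $\bar{\boldsymbol\eta}=(1,\dots,j)$. The points $E(\eta_i)$ are then affinely independent. The origin has positive barycentric coordinates $\lambda_i(\boldsymbol\eta)$ with respect to them, and these depend smoothly on $\boldsymbol\eta$.

Determine $t_1,\dots,t_j$ from the Vandermonde system $\sum_{c\le j}t_c\eta_i^{c-1}=\alpha_i(\epsilon)$, $i\le j$. Set $t_c=\alpha_c(\epsilon)$ for $j<c\le3$. Then $T(t,\eta_i)=\beta_i$ for every $i$.

By affine independence, the linear system

$$\eta_i+\chi_i+\langle v,E(\eta_i)\rangle=\Theta,\qquad i=1,\dots,j,$$

has a unique solution $(v,\Theta)$. Averaging its equations gives

$$\Theta=\Theta(\boldsymbol\eta,\boldsymbol\chi)=\sum_i\lambda_i(\boldsymbol\eta)(\eta_i+\chi_i). \tag{4.3}$$

Set $X(\epsilon)=(t,v)$ and $P(\epsilon)=\Theta+\delta\psi(t_3)$. These maps are continuous on $\Gamma$, and are bounded uniformly for small $\delta$.

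To check that $X(\epsilon)\in\mathcal S(P(\epsilon))$, take $\omega=(a,\eta)\in\Omega$ with $\eta=i+H(a)$, and take $b\in A^{r_2}$. Put $\varrho=\|(a,b)-\beta_i\|$. By (4.1),

$$|\eta-\eta_i|+|H(b)-\chi_i|\le\delta K\varrho^2.$$

Below, $K_1$ is independent of $\delta,\epsilon,\omega,b$. Since $\varrho$ is bounded, for small $\delta$ one has

$$\|T(t,\eta)-\beta_i\|=\|T(t,\eta)-T(t,\eta_i)\|\le K_1\delta\varrho^2\le\varrho/2.$$

Consequently, for small $\delta$,

$$\begin{aligned}G(X(\epsilon),\omega,b)-P(\epsilon)&=(\eta-\eta_i)+(H(b)-\chi_i)+\langle v,E(\eta)-E(\eta_i)\rangle-\|T(t,\eta)-(a,b)\|^2\\&\le K_1\delta\varrho^2-\varrho^2/4\le0.\end{aligned}$$

This proves feasibility.

Equality holds when $\varrho=0$, so the elements $w_i=((a_i,\eta_i),y_{b_i})$ are active. Since $T(t,\eta_i)=\beta_i$ and $\psi'(t_3)=0$, their gradients in $x$ are $(0,E(\eta_i))$. With the weights $\lambda_i(\boldsymbol\eta)$, they form a critical tuple over $(P(\epsilon),X(\epsilon))$, at which $\partial_p\Lambda=-1$.

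*Step 4: $P(\Gamma)$ contains an interval.* Switch one digit $\epsilon_l$ from $0$ to $1$, where $l\in I_c$ and $c\le d$.

- If $c\le j$, then $\alpha_c$ occurs once among the entries of $\beta_1,\dots,\beta_j$, and $h\circ\alpha_c$ increases by $j\theta^l$.
- If $c>j$, then $\alpha_c$ occurs $j$ times, and $h\circ\alpha_c$ increases by $\theta^l$.

In either event, the entries of $(\boldsymbol\eta,\boldsymbol\chi)$ receive nonnegative increments with sum $j\delta\theta^l$.

In case (S), $\lambda_i\equiv1/j$ near $\bar{\boldsymbol\eta}$, so $P$ increases by exactly $\delta2^{-l}$. The same holds for $l\in I_3$, through the term $\delta\psi(t_3)$. Thus $P(\epsilon)=P(0)+\delta\sum_l\epsilon_l2^{-l}$, and $P(\Gamma)$ is an interval of length $\delta$.

In case (P), the conditions $E'(i)=0$ give $D\lambda_i(\bar{\boldsymbol\eta})=0$. All partial derivatives of (4.3) at $(\bar{\boldsymbol\eta},0)$ therefore equal $1/j$. By the mean value theorem, for small $\delta$ each switch increases $P$ by an amount in $[\tfrac45\delta\theta^l,\tfrac65\delta\theta^l]$.

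For a binary word $\tau$ of length $l-1$, put $J_\tau=[P(\tau000\dots),P(\tau111\dots)]$. Since $\theta/(1-\theta)=3/2$,

$$P(\tau100\dots)-P(\tau000\dots)\le\tfrac65\delta\theta^l=\tfrac45\delta\sum_{i>l}\theta^i\le P(\tau011\dots)-P(\tau000\dots).$$

Hence $J_\tau\subseteq J_{\tau0}\cup J_{\tau1}$. Each point of the nondegenerate interval $J_\varnothing$ thus belongs to $J_\tau$ for all initial words $\tau$ of some $\epsilon\in\Gamma$. By continuity, it equals $P(\epsilon)$.

*Step 5: conclusion.* Let $J\subseteq P(\Gamma)$ be a nonempty open interval, and let $\bar p\in J$. Choose $\epsilon^i\in\Gamma$ such that $p_i=P(\epsilon^i)$ decreases strictly to $\bar p$. Along a subsequence, $\epsilon^i\to\bar\epsilon$, so that $x_i=X(\epsilon^i)\to\bar x=X(\bar\epsilon)$ and $P(\bar\epsilon)=\bar p$.

The point $(\bar p,\bar x)$ is critical. By Proposition 3.1, $\mathcal S$ is not Lipschitz lower semicontinuous there. If $\mathcal S$ were calm there, one could find $x_i'\in\mathcal S(\bar p)$ with $\|x_i'-x_i\|\le\kappa(p_i-\bar p)$ for large $i$. Inequality (2.2), applied at the critical tuples over $(p_i,x_i)$, would give

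$$p_i-\bar p\le K(1+\kappa^2)(p_i-\bar p)^2,$$

which is impossible for large $i$. ∎

Robust optimization commonly works with convex uncertainty sets that enter the data affinely. These assumptions do not move the thresholds.

**Corollary 4.2 (Convex affine uncertainty).** *For $C=\mathbb R^3_+$, $e=(1,1,1)$ and $r=k-1$, both assertions of Theorem 4.1 hold with $\Omega$ convex and $f$ affine in $\omega$.*

*Proof.* Reduce to a minimal pair $(n,r)$, and perform the construction for (ii) with $r_1=0$ and $r_2=r$. It gives

$$\mathcal S(p)=\{x \mid p+\langle y_b,f_0(x,i)\rangle\ge0\ \ \forall i\le j,\ \forall b\in A^r\}.$$

The same mapping is defined by the $j\le3$ inequalities $p+\langle(1,\omega),f_0(x,i)\rangle\ge0$, with $\omega$ ranging over the compact convex set

$$\operatorname{conv}\{(b,H(b)-\|b\|^2) \mid b\in A^r\}\subset\mathbb R^{r+1}.$$

If $j<3$, repeat one of the inequalities. ∎

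**Example 4.3.** Consider three inequalities $G_i(x,\omega)\le p$, each quadratic in $x\in\mathbb R^n$ and affine in $\omega$, required to hold for all $\omega$ in a compact convex subset of the plane. For $n\le4$, Theorem 3.5 gives Aubin continuity at every solution for almost every $p$. For $n=5$, Corollary 4.2 provides such a system for which calmness fails at some solution for every $p$ in an interval.

**Remark 4.4.** In setting (i) of Theorem 4.1, perturbing the whole right-hand side does not help. The solution mapping of $f_0(x,\Omega)+p\subseteq C$, with $p\in\mathbb R^m$, is $\mathcal S\circ\phi$, where $\phi(p)=\min_{y\in B}\langle y,p\rangle$. Since $\phi(p+te)=\phi(p)+t$, its exceptional set contains the nonempty open set $\phi^{-1}(J)$.

## 5. Conclusions

When the uncertainty set is only known to be compact, the generic Aubin continuity of $\mathcal S$ is governed by the single number $(n-2)r$. It is guaranteed up to the value $1$ for smooth data and up to the value $2$ for analytic data, and in neither case beyond. The following questions are not settled here.

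1. At $(n-2)r=2$, which classes between the analytic and the $C^\infty$ one, such as the Gevrey classes, still force $\Sigma$ to be null?

2. When $(n-2)r\le1$, what is the least order of differentiability of $f$ for which Theorem 3.5 holds?

3. For cones that are not semialgebraic, sharpness was proved with the one-parameter family $f_0+pe$. Theorem 3.5 also covers the family $f_0+p$ with $p\in\mathbb R^m$, but its optimality for that particular family is not claimed.
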